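# A SHORT PROOF FOR PARTITIONED HIGH-DIMENSIONAL CONFIDENCE INTERVALS WITH LARGE SPLIT SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** De-biasing becomes much cheaper when the relaxed projections are computed on subsamples. Zheng, Zhang, Li and Wu (2021) showed that the resulting confidence intervals remain valid and efficient for large split sizes. We give a short, self-contained proof of their main theorem. The noise factor of each subsample is found by subtracting two linear inequalities, and the Cauchy–Schwarz inequality reduces the bagging estimator to a single de-biased estimator. No restricted eigenvalue, oracle inequality or random matrix bound is used. The same argument sharpens the tail bounds. We also identify a mild growth condition on the split size that the original statement leaves implicit, and show that it cannot be relaxed.

**Key words and phrases:** Confidence intervals, de-biased estimator, divide and conquer, duality, square-root Lasso.

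## 1. Introduction

Confidence intervals in high-dimensional regression are commonly obtained by correcting the bias of a penalized estimator; see Javanmard and Montanari (2014), van de Geer et al. (2014) and Zhang and Zhang (2014). The correction requires one convex program per coefficient, which is expensive for large data sets. Lee et al. (2017) and Battey et al. (2018) lowered the cost by averaging de-biased estimators over $K$ subsamples. Zheng et al. (2021) split the data for the correction only, and computed the initial estimator from all $n$ observations. With $p$ covariates and sparsity $s$, their Theorem 1 gives tail bounds and asymptotic coverage for two confidence intervals when $K=o\{n/(s\log p)^2\}$.

The main difficulty in that theorem is to show that the regression of one covariate on the others leaves a nonzero residual in every subsample, and that the resulting noise factors are asymptotically equal. The customary way to obtain such facts is to prove that this regression estimates its coefficients well, using a restricted eigenvalue bound and an oracle inequality. The theorem, however, depends only on the optimal value of the regression problem and on its first-order conditions.

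This paper makes three contributions. First, we obtain both the nonvanishing of the residual and the limit of the noise factor from two linear inequalities. Second, we observe that the first-order conditions survive when the subsamples are stacked, so one pivot and one tail bound give both parts of the theorem. Third, we determine the range in which the unrefined interval has exact asymptotic coverage. It does when $\log K=o(n/K)$, and it can over-cover once $\log K$ is of order $n/K$.

Section 2 defines the procedure and reviews earlier arguments. Section 3 states the results, and Section 4 comments on the assumptions. Complete proofs follow in the Supplementary Material at the end of the paper.

## 2. Inference with Partitioned Data

Consider the model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{2.1}$$
where the $n$ rows of $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of $\mathbf X$. Both $n$ and $p$ tend to infinity. The target is a coefficient $\beta_j$, and $\{\widehat{\boldsymbol\beta}^{(\mathrm{init})},\widehat\sigma\}$ is an initial estimator based on all the data.

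The rows are divided, independently of the data, into $K$ subsamples of size $m=n/K$. A superscript $(l)$ marks the $l$th subsample. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf X_{-j}$ for $\mathbf X$ without its $j$th column, and
$$\sigma^*=\|\boldsymbol\varepsilon\|/\sqrt n,\qquad \sigma_j^2=1/(\boldsymbol\Sigma^{-1})_{jj}.$$

**1. Relaxed projections.** In subsample $l$, the scaled Lasso (Sun and Zhang (2012)) minimizes
$$\frac{\|\mathbf x_j^{(l)}-\mathbf X_{-j}^{(l)}\mathbf b\|^2}{2mv}+\frac v2+\frac{Q_l(\mathbf b)}{\sqrt m},\qquad Q_l(\mathbf b)=\lambda_0\sum_{k\ne j}\|\mathbf x_k^{(l)}\|\,|b_k|,$$
over $\mathbf b$ and $v>0$. The infimum over $v$ is $F_l(\mathbf b)/\sqrt m$, where
$$F_l(\mathbf b)=\|\mathbf x_j^{(l)}-\mathbf X_{-j}^{(l)}\mathbf b\|+Q_l(\mathbf b)$$
is the square-root Lasso criterion of Belloni, Chernozhukov and Wang (2011). Let $\widehat{\boldsymbol\gamma}^{(l)}$ be any minimizer of $F_l$, chosen as a measurable function of the design. Its residual and noise factor are
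$$\mathbf z^{(l)}=\mathbf x_j^{(l)}-\mathbf X_{-j}^{(l)}\widehat{\boldsymbol\gamma}^{(l)},\qquad \tau_j^{(l)}=\frac{\|\mathbf z^{(l)}\|}{|(\mathbf z^{(l)})^T\mathbf x_j^{(l)}|}.$$

If $\mathbf z^{(l)}\neq\mathbf 0$, the first term of $F_l$ is differentiable at $\widehat{\boldsymbol\gamma}^{(l)}$. The first-order conditions then say that $(\mathbf z^{(l)})^T\mathbf x_k^{(l)}$ equals $\lambda_0\|\mathbf z^{(l)}\|\|\mathbf x_k^{(l)}\|$ times a subgradient of $|\cdot|$ at $\widehat\gamma_k^{(l)}$. Hence
$$|(\mathbf z^{(l)})^T\mathbf x_k^{(l)}|\le\lambda_0\|\mathbf z^{(l)}\|\,\|\mathbf x_k^{(l)}\|\qquad(k\ne j), \tag{2.2}$$
and $(\mathbf z^{(l)})^T\mathbf X_{-j}^{(l)}\widehat{\boldsymbol\gamma}^{(l)}=\|\mathbf z^{(l)}\|Q_l(\widehat{\boldsymbol\gamma}^{(l)})$. Adding $\|\mathbf z^{(l)}\|^2$ to this identity and dividing by $\|\mathbf z^{(l)}\|$ gives
$$1/\tau_j^{(l)}=\|\mathbf z^{(l)}\|+Q_l(\widehat{\boldsymbol\gamma}^{(l)})=\min F_l. \tag{2.3}$$

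**2. The bagging estimator.** Let $D$ be the event that all $K$ residuals are nonzero. By (2.3), this is exactly the event on which the estimator
$$\widehat\beta_j^{(\mathrm{mean})}=\widehat\beta_j^{(\mathrm{init})}+\frac1K\sum_{l=1}^K\frac{(\mathbf z^{(l)})^T(\mathbf y^{(l)}-\mathbf X^{(l)}\widehat{\boldsymbol\beta}^{(\mathrm{init})})}{(\mathbf z^{(l)})^T\mathbf x_j^{(l)}} \tag{2.4}$$
is defined. The two intervals of Zheng et al. (2021) use the standard errors $K^{-1/2}\widetilde\tau_j\widehat\sigma$ and $K_j^{-1/2}\widetilde\tau_j\widehat\sigma$, where
$$\widetilde\tau_j=\max_l\tau_j^{(l)},\qquad K_j=\frac{K^2\,\widetilde\tau_j^{\,2}}{\sum_l(\tau_j^{(l)})^2}. \tag{2.5}$$
Outside $D$, we count every tail event below as occurring and every interval as missing $\beta_j$.

**3. Comparison with earlier works.** The error decomposition and the comparison with Student's distribution come from Zhang and Zhang (2014, Theorem 1), who treated $K=1$ and checked their design conditions by random matrix theory. Relations (2.2) and (2.3) are also known; see van de Geer (2014, Lemmas 1.5.1 and 2.3.1).

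The closest earlier work is van de Geer and Stucky (2016, Lemma 3). They showed that the residual norm of the square-root Lasso is consistent under $\ell_1$-sparsity alone, and pointed out that this applies to the regression of one covariate on the others. The idea of avoiding compatibility conditions here is theirs. An earlier version (van de Geer (2014, Lemma 1.4.1)) expands the squared residual norm and needs a penalty above twice the noise level. Yu and Bien (2019, Lemma 2) bounded the optimal value of the ordinary Lasso by one primal and one dual feasible point. We borrow that device, and apply it to the dual of the square-root Lasso (Belloni, Chernozhukov and Wang (2014)).

A proof assembled from these works would include the residual-norm lemma, a tail bound for self-normalized correlations, a passage from residual norms to noise factors, and a bias bound in each subsample. Here, one strictly feasible dual point replaces the first three steps, and stacking replaces the fourth. None of these earlier results is assumed below. We have not seen the online supplement containing the proofs of Zheng et al. (2021), so our comparison is with the arguments just described.

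## 3. Theoretical Properties

The following two conditions are the assumptions of Zheng et al. (2021, Theorem 1).

**Condition 1.** *There are constants $C_1,C_2>0$ and $\alpha_0\in(0,1)$ such that, for every $\epsilon\in[\alpha_0/p^2,1]$,*
$$P\Big\{\|\widehat{\boldsymbol\beta}^{(\mathrm{init})}-\boldsymbol\beta\|_1\ge C_1s\sigma^*\sqrt{(2/n)\log(p/\epsilon)}\Big\}\le\epsilon,$$
$$P\big\{|\widehat\sigma/\sigma^*-1|\ge C_2s(2/n)\log(p/\epsilon)\big\}\le\epsilon.$$

**Condition 2.** *The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed interval $[M_*,M^*]\subset(0,\infty)$, and each row of $\boldsymbol\Sigma^{-1}$ has at most $\sqrt s$ nonzero entries. Moreover, $s=o(\sqrt m/\log p)$ and $\lambda_0=(1+\nu)\sqrt{2\delta\log(p)/m}$ for constants $\delta>1$ and $\nu>0$.*

Condition 2 forces $s\ge1$, so $m\to\infty$ and $\log p=o(\sqrt m)$. It also gives $\sigma_j^2\in[M_*,M^*]$. We begin with the noise factors.

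**Proposition 1.** *Assume Condition 2, and let $0<\rho=o(\sqrt m)$. There is a deterministic sequence $r_n\to0$ such that, for large $n$, with probability at least $1-K(p+1)e^{-\rho^2/2}$, the event $D$ occurs and*
$$\max_{1\le l\le K}\big|\sigma_j\sqrt m\,\tau_j^{(l)}-1\big|\le r_n.$$

Let $\Phi$ be the standard normal distribution function, and $\Phi_{n-1}$ that of Student's law with $n-1$ degrees of freedom. For $\alpha\in(0,1)$, put $q=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix a constant $C_j>(1+\nu)\sqrt{2\delta M^*}$. Let $\epsilon\in[\alpha_0/p^2,1]$ and $\epsilon_n',\epsilon_n''\to0$ satisfy*
$$C_1C_js\sqrt{(2/n)\log(p)\log(p/\epsilon)}\le\epsilon_n',\qquad C_2s(2/n)\log(p/\epsilon)\le\epsilon_n''.$$

**(A)** *(Asymptotic efficiency). With probability $1-o(Kp^{1-\delta})$, we have $\widetilde\tau_j=\{1+o(1)\}/(\sigma_j\sqrt m)\asymp m^{-1/2}$. For large $n$ and all $t\ge0$,*
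$$P\big(\sqrt K\,|\widehat\beta_j^{(\mathrm{mean})}-\beta_j|\ge\widetilde\tau_j\widehat\sigma t\big)\le2\Phi_{n-1}\big[-(1-\epsilon_n'')t+\sqrt K\epsilon_n'\big]+2\epsilon+o(Kp^{1-\delta}). \tag{3.1}$$
*If $\log K=o(m)$, then*
$$P\big(|\widehat\beta_j^{(\mathrm{mean})}-\beta_j|\le K^{-1/2}\widetilde\tau_j\widehat\sigma q\big)\to1-\alpha. \tag{3.2}$$

**(B)** *(Refined inference). We have $K_j\ge K$ on $D$, and $K_j\le\{1+o(1)\}K$ with probability $1-o(Kp^{1-\delta})$. For large $n$ and all $t\ge0$,*
$$P\big(\sqrt{K_j}\,|\widehat\beta_j^{(\mathrm{mean})}-\beta_j|\ge\widetilde\tau_j\widehat\sigma t\big)\le2\Phi_{n-1}\big[-(1-\epsilon_n'')t+\sqrt K\epsilon_n'\big]+2\epsilon+o(Kp^{1-\delta}). \tag{3.3}$$
*If the estimator is defined with probability tending to one, as it is whenever $\log K=o(m)$, then*
$$P\big(|\widehat\beta_j^{(\mathrm{mean})}-\beta_j|\le K_j^{-1/2}\widetilde\tau_j\widehat\sigma q\big)\to1-\alpha. \tag{3.4}$$

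This is the main theorem of Zheng et al. (2021), with some improvements. Their constant $C_j$ is unspecified, their tail bounds restrict $t$ from below, and they bound $K_j/K$ only by a constant. Their version of (3.3) has the random quantity $\sqrt{K_j}$ in place of $\sqrt K$ on the right. Because $K_j\ge K$, our bound implies theirs for every realized value of $K_j$. Their further assumptions $\sqrt K\epsilon_n'\to0$ and $\sqrt{K_j}\epsilon_n'\to0$ are not needed.

When $\log K=o(m)$, Proposition 1 shows that both intervals have length $\{2+o_P(1)\}q\widehat\sigma/(\sigma_j\sqrt n)$. This does not depend on $K$, so it matches the length of the full-sample interval.

The condition $\log K=o(m)$ is not printed in the original statement. It holds whenever the remainder $o(Kp^{1-\delta})$ in the original tail bounds is guaranteed to vanish, that is, when $K=O(p^{\delta-1})$. It also holds for every $K$ allowed by Condition 2 as soon as $p\ge n^c$ for some $c>0$. The next result shows that (3.2) is false without it.

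**Proposition 2.** *For every $c>0$, there is a sequence of models with $K=\lceil e^{cm}\rceil$ that satisfies Conditions 1 and 2, $\sqrt K\epsilon_n'\to0$ and $P(D)=1$, but in which the probability in (3.2) has lower limit greater than $1-\alpha$.*

## 4. Discussion

Apart from ensuring $s\ge1$, the sparsity of $\boldsymbol\Sigma^{-1}$ is used only in (S.2) below. For $s\geq 1$, it can therefore be replaced by the weaker requirement $\sum_k|(\boldsymbol\Sigma^{-1})_{jk}|=o(\sqrt{m/\log p})$ on the single row $j$.

The refined interval was introduced to improve finite-sample performance. Theorem 1 and Proposition 2 show that it also has an asymptotic advantage: it stays exact at split sizes for which the unrefined interval over-covers.

## Supplementary Material

The proof of Theorem 1 uses the textbook Gaussian concentration inequality (Ledoux and Talagrand (1991, Section 1.1)). If $\mathbf g\sim N(\mathbf 0,\mathbf I_d)$, $f$ is 1-Lipschitz and $\mu$ is a median of $f(\mathbf g)$, then
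$$P\{|f(\mathbf g)-\mu|>\rho\}\le e^{-\rho^2/2}\qquad(\rho>0). \tag{S.1}$$
By the law of large numbers, the median of $\|\mathbf g\|$ is $\{1+o(1)\}\sqrt d$ as $d\to\infty$.

### S1. Proof of Proposition 1

By the union bound, it suffices to treat one subsample with failure probability $(p+1)e^{-\rho^2/2}$. We drop the index $l$. All $o(\cdot)$ terms have deterministic bounds that do not depend on $l$.

Gaussian regression gives $\mathbf x_j=\mathbf X_{-j}\boldsymbol\gamma+\sigma_j\mathbf g$, where $\gamma_k=-\sigma_j^2(\boldsymbol\Sigma^{-1})_{jk}$ and $\mathbf g\sim N(\mathbf 0,\mathbf I_m)$ is independent of $\mathbf X_{-j}$. By Condition 2,
$$\lambda_0\|\boldsymbol\gamma\|_1\le\lambda_0\sqrt s\,M^*/M_*\to0. \tag{S.2}$$

Consider the closed set
$$A=\big\{\mathbf w\in\mathbb R^m:\ |\mathbf w^T\mathbf x_k|\le\sqrt{2\delta\log p}\,\|\mathbf x_k\|\ \text{ for all }k\ne j\big\}.$$
The normal tail bound gives $P(\mathbf g\notin A\mid\mathbf X_{-j})\le p^{1-\delta}<1/2$ for large $n$. Thus the distance from $\mathbf g$ to $A$ has conditional median zero. Apply (S.1) to this distance, to $\|\mathbf g\|$, and to the $p-1$ norms $\|\mathbf x_k\|/\sqrt{\Sigma_{kk}}$ with $k\neq j$. Outside an event of probability at most $(p+1)e^{-\rho^2/2}$, there is $\mathbf w\in A$ such that
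$$\|\mathbf w-\mathbf g\|=o(\sqrt m),\qquad\|\mathbf g\|=\{1+o(1)\}\sqrt m,\qquad\max_{k\ne j}\|\mathbf x_k\|\le\{1+o(1)\}\sqrt{M^*m}. \tag{S.3}$$

The rest is deterministic. By (S.2) and (S.3), $Q(\boldsymbol\gamma)=o(\sqrt m)$. The inequality $F(\widehat{\boldsymbol\gamma})\le F(\boldsymbol\gamma)=\sigma_j\|\mathbf g\|+Q(\boldsymbol\gamma)$ therefore reads
$$\|\mathbf z\|+Q(\widehat{\boldsymbol\gamma})\le\sigma_j\sqrt m+o(\sqrt m). \tag{S.4}$$

Put $\mathbf u=\mathbf w/\sqrt m$. By (S.3), $\|\mathbf u\|=1+o(1)$ and $\mathbf u^T\mathbf g=\sqrt m+o(\sqrt m)$. Because $\mathbf w\in A$, we have $|\mathbf u^T\mathbf X_{-j}\mathbf b|\le Q(\mathbf b)/(1+\nu)$ for every $\mathbf b$. Take the inner product of $\mathbf u$ with the identity
$$\mathbf z+\mathbf X_{-j}\widehat{\boldsymbol\gamma}=\sigma_j\mathbf g+\mathbf X_{-j}\boldsymbol\gamma.$$
Since $\|\mathbf z\|=O(\sqrt m)$ by (S.4), this yields
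$$\|\mathbf z\|+\frac{Q(\widehat{\boldsymbol\gamma})}{1+\nu}\ge\sigma_j\sqrt m-o(\sqrt m). \tag{S.5}$$

Subtracting (S.5) from (S.4) gives $Q(\widehat{\boldsymbol\gamma})=o(\sqrt m)$, and hence $\|\mathbf z\|=\sigma_j\sqrt m+o(\sqrt m)$. In particular $\mathbf z\ne\mathbf 0$, and (2.3) gives $1/\tau_j=\sigma_j\sqrt m+o(\sqrt m)$. ∎

### S2. Proof of Theorem 1

**Step 1: The noise factors.** On $D$, definition (2.5) gives
$$1\le K_j/K\le\big(\max_l\tau_j^{(l)}\big/\min_l\tau_j^{(l)}\big)^2.$$
Apply Proposition 1 with $\rho^2=4\delta\log p$. The failure probability is at most $K(p+1)p^{-2\delta}=o(Kp^{1-\delta})$. This proves the assertions about $\widetilde\tau_j$ and $K_j$, and shows that $P(D^c)=o(Kp^{1-\delta})$.

If $\log K=o(m)$, we may instead take $\rho^2=4\log(Kp)$. Then $P(D)\to1$ and $K_j/K\to1$ in probability. Consequently, (3.1) follows from (3.3), and both limits will follow from the asymptotic normality proved in Step 4.

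**Step 2: Stacking.** On $D$, let $\mathbf a\in\mathbb R^n$ have blocks $\mathbf a^{(l)}=\mathbf z^{(l)}/\{K(\mathbf z^{(l)})^T\mathbf x_j^{(l)}\}$. Outside $D$, let $\mathbf a$ be a fixed nonzero vector. On $D$, (2.4) and (2.5) give
$$\widehat\beta_j^{(\mathrm{mean})}=\widehat\beta_j^{(\mathrm{init})}+\mathbf a^T(\mathbf y-\mathbf X\widehat{\boldsymbol\beta}^{(\mathrm{init})}),\qquad\mathbf a^T\mathbf x_j=1,\qquad\|\mathbf a\|=K_j^{-1/2}\widetilde\tau_j.$$
By the Cauchy–Schwarz inequality, $\mathbf a$ inherits (2.2) for the full columns:
$$|\mathbf a^T\mathbf x_k|\le\lambda_0\sum_l\|\mathbf a^{(l)}\|\,\|\mathbf x_k^{(l)}\|\le\lambda_0\|\mathbf a\|\,\|\mathbf x_k\|\qquad(k\ne j).$$

By (S.1) with $\rho^2=4\delta\log p$, we have $\max_k\|\mathbf x_k\|\le\{1+o(1)\}\sqrt{M^*n}$ on an event $E$ with $P(E^c)\le p^{1-2\delta}$. By the choice of $C_j$, there is a constant $\kappa<1$ such that $\lambda_0\max_k\|\mathbf x_k\|\le\kappa C_j\sqrt{K\log p}$ on $E$ for large $n$.

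The estimation error equals $\mathbf a^T\boldsymbol\varepsilon+\sum_{k\ne j}\mathbf a^T\mathbf x_k(\beta_k-\widehat\beta_k^{(\mathrm{init})})$. Setting $T=\mathbf a^T\boldsymbol\varepsilon/(\|\mathbf a\|\sigma^*)$, we conclude that on $D\cap E$,
$$\frac{\sqrt{K_j}\,(\widehat\beta_j^{(\mathrm{mean})}-\beta_j)}{\widetilde\tau_j\sigma^*}=T+R,\qquad|R|\le\kappa C_j\sqrt{K\log p}\,\frac{\|\widehat{\boldsymbol\beta}^{(\mathrm{init})}-\boldsymbol\beta\|_1}{\sigma^*}. \tag{S.6}$$

**Step 3: The tail bound.** The vector $\mathbf a$ depends only on $\mathbf X$. By rotational invariance, $T$ is distributed as $\sqrt nZ_1/\|\mathbf Z\|$ with $\mathbf Z\sim N(\mathbf 0,\mathbf I_n)$. Hence
$$S=T\sqrt{(n-1)/(n-T^2)}$$
has distribution function $\Phi_{n-1}$. If $|T|\ge1$, then $|S|\ge|T|$. If $|T|<1$, then $|S|\ge(1-1/n)|T|$. In both cases $|T|\le|S|+1/n$.

By Condition 1 and (S.6), outside an event of probability at most $2\epsilon+o(Kp^{1-\delta})$, the event $D\cap E$ occurs, $|R|\le\kappa\sqrt K\epsilon_n'$ and $\widehat\sigma\ge(1-\epsilon_n'')\sigma^*$. The event in (3.3) then implies
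$$(1-\epsilon_n'')t\le|T|+|R|\le|S|+1/n+\kappa\sqrt K\epsilon_n'\le|S|+\sqrt K\epsilon_n'.$$
The last inequality holds for large $n$ because $\epsilon_n'\ge C_1C_j\sqrt{2/n}\,\log p$. Since $P(|S|\ge x)\le2\Phi_{n-1}(-x)$ for every real $x$, this proves (3.3), and hence (3.1).

**Step 4: The limits.** Suppose $P(D)\to1$. Condition 1, used at level $1/p$, gives $\widehat\sigma/\sigma^*\to1$ in probability and $R=O_P(s\log p/\sqrt m)=o_P(1)$. Also, $T$ converges in distribution to $N(0,1)$. By (S.6) and Slutsky's lemma,
$$\frac{\sqrt{K_j}\,(\widehat\beta_j^{(\mathrm{mean})}-\beta_j)}{\widetilde\tau_j\widehat\sigma}\ \xrightarrow{d}\ N(0,1). \tag{S.7}$$
This proves (3.4). If $\log K=o(m)$, Step 1 allows $K_j$ to be replaced by $K$, which proves (3.2). ∎

**Remark 1.** The nearby point $\mathbf w$ is needed only to reach the whole range $\log K=o(m)$. Mills' inequality gives $P(\mathbf g\notin A)=o(p^{1-\delta})$, so one may simply take $\mathbf w=\mathbf g$ in (S.3). Normal and chi-squared tail bounds then replace (S.1), and prove the theorem with the limits holding for $K=O(p^{\delta-1})$.

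**Remark 2.** Zheng et al. (2021) introduce $C_j$ through a bound on the bias factors, namely
$$\widetilde\eta_j:=\max_l\max_{k\ne j}\frac{|(\mathbf z^{(l)})^T\mathbf x_k^{(l)}|}{\|\mathbf z^{(l)}\|}\le C_j\sqrt{\log p}.$$
By (2.2) and (S.3), our $C_j$ satisfies this with probability $1-o(Kp^{1-\delta})$. Any other constant with this property also gives (3.1) and (3.3) for $t\ge(1+\sqrt K\epsilon_n')/(1-\epsilon_n'')$. Indeed, the Cauchy–Schwarz inequality gives $|\mathbf a^T\mathbf x_k|\le\sqrt K\,\widetilde\eta_j\|\mathbf a\|$, so (S.6) holds with $\kappa=1$. For such $t$, the tail event in Step 3 forces $|T|\ge1$, so the term $1/n$ does not arise.

### S3. Proof of Proposition 2

Let $m\to\infty$, $K=\lceil e^{cm}\rceil$ and $n=Km$. Take $p=\lfloor\sqrt m\rfloor$, $\boldsymbol\Sigma=\mathbf I_p$, $s=1$, $\boldsymbol\beta=\widehat{\boldsymbol\beta}^{(\mathrm{init})}=\mathbf 0$ and $\widehat\sigma=\|\mathbf y\|/\sqrt n=\sigma^*$. Conditions 1 and 2 hold. With $\epsilon=1/p$ and the smallest admissible $\epsilon_n'$ and $\epsilon_n''$, we have $\epsilon_n''\to0$ and $\sqrt K\epsilon_n'=O(\log p/\sqrt m)\to0$.

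Let $d_l$ be the distance from $\mathbf x_j^{(l)}$ to the column space of $\mathbf X_{-j}^{(l)}$, so that $d_l^2\sim\chi^2_{m-p+1}$. Since $\|\mathbf z^{(l)}\|\ge d_l>0$ almost surely, $P(D)=1$. By (2.3),
$$d_l\le1/\tau_j^{(l)}\le F_l(\mathbf 0)=\|\mathbf x_j^{(l)}\|.$$
The variables $m/d_l^2$ are independent, with mean $m/(m-p-1)\to1$ and variance $O(1/m)$. Hence
$$K^{-1}\sum_lm(\tau_j^{(l)})^2\le1+o_P(1).$$

For $\theta\in(0,1)$, Cramér's theorem gives $m^{-1}\log P(\chi_m^2\le\theta m)\to-(\theta-1-\log\theta)/2$. Fix $\theta$ so close to one that this limit exceeds $-c$. Then
$$P\big(\min_l\|\mathbf x_j^{(l)}\|^2>\theta m\big)\le\exp\{-KP(\chi_m^2\le\theta m)\}\to0,$$
so $m\widetilde\tau_j^{\,2}\ge1/\theta$ with probability tending to one. By (2.5), $K_j/K\ge1/\theta-o_P(1)$. In view of (S.7), the lower limit of the probability in (3.2) is at least $2\Phi(q/\sqrt\theta)-1>1-\alpha$. ∎

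## References

Numbered results are cited from the arXiv version where one is listed.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* **46**, 1352–1382.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root Lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

Belloni, A., Chernozhukov, V. and Wang, L. (2014). Pivotal estimation via square-root Lasso in nonparametric regression. *Ann. Statist.* **42**, 757–788.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* **18**, 1–30.

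Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879–898.

van de Geer, S. (2014). *Statistical Theory for High-Dimensional Models*. Lecture notes, arXiv:1409.8557.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**, 1166–1202.

van de Geer, S. and Stucky, B. (2016). $\chi^2$-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data*, 279–306. Springer, Cham. arXiv:1502.07131.

Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* **106**, 533–546. arXiv:1712.02412.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. Ser. B* **76**, 217–242. arXiv:1110.2563.

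Zheng, Z., Zhang, J., Li, Y. and Wu, Y. (2021). Partitioned approach for high-dimensional confidence intervals with large split sizes. *Statist. Sinica* **31**, 1935–1959.
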